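# A SHORT PROOF OF FIRST-ORDER TEMPORAL CONVERGENCE FOR AN OPTIMAL CONTROL PROBLEM OF THE BACKWARD FRACTIONAL FEYNMAN-KAC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the backward Euler convolution quadrature (BECQ) discretization of a box-constrained control problem for the backward fractional Feynman-Kac equation, with zero initial and boundary values and a uniform time step $\tau$. For square-integrable data and a bounded potential with nonnegative real part, Hao and Tian proved an error bound $O(\tau|\ln\tau|)$ in the discrete $L^2(0,T;L^2(\Omega))$ norm. We give a short, self-contained proof under the same assumptions. It yields the stronger bound $O(\tau)$, with no step size restriction and with a constant independent of the fractional order. The discrete state is the restriction to the grid of a function with an explicit Laplace transform, so that Plancherel's theorem reduces the error analysis to comparing two symbols on a vertical line.

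**Keywords.** optimal control, backward fractional Feynman-Kac equation, convolution quadrature, Plancherel's theorem, error estimate

**AMS subject classifications.** 49M25, 35R11, 65M12, 65M15

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and fix $T,\gamma>0$, $\alpha\in(0,1)$ and real numbers $a\le b$. Write $H=L^2(\Omega;\mathbb C)$ and $X=L^2(0,T;H)$. We study the time discretization of the problem

$$\min_{q\in U_{ad}}\ \frac12\|u-u_d\|_X^2+\frac\gamma2\|q\|_X^2,\qquad U_{ad}=\{q\in X:\ a\le q\le b\ \text{a.e.}\},\tag{1.1}$$

in which the state $u$ solves the backward fractional Feynman-Kac equation

$$(\partial_t+V)u+D_t^{1-\alpha,x}Au=f+q,\qquad u(0)=0.\tag{1.2}$$

Here $A=-\Delta$ carries homogeneous Dirichlet conditions, and $V=\rho U(x)$ is the product of a complex parameter and a given function. The fractional substantial derivative is

$$D_t^{1-\alpha,x}v(t)=\frac1{\Gamma(\alpha)}(\partial_t+V)\int_0^t(t-s)^{\alpha-1}e^{-(t-s)V}v(s)\,ds.$$

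It does not commute with $A$ in general. Our standing assumptions are

$$f,u_d\in X,\qquad V\in L^\infty(\Omega),\qquad \operatorname{Re}V\ge0.\tag{1.3}$$

Equation (1.2) originates in the work of Turgeman, Carmi and Barkai [2, 14] on path functionals of anomalous diffusion. Chen and Deng [3] adapted Lubich's convolution quadrature [11] to substantial derivatives. Error bounds for rough initial data were obtained by Deng, Li, Qian and Wang [4] for a forward equation, and by Sun, Nie and Deng [13] for the backward one.

Time discretizations of fractional control problems were analyzed by Jin, Li and Zhou [10] and by Wang, Li and Xie [15] for subdiffusion, and by Gunzburger and Wang [6] for (1.2) with $V=0$. Hao and Tian treated the forward Feynman-Kac equation in [8] and problem (1.1)-(1.2) in [7]. Their main result, [7, Theorem 4.7], states that under (1.3), on a convex polygonal domain, the BECQ errors in the state, the adjoint state and the control are $O(\tau|\ln\tau|)$.

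The only proof of that theorem known to us is the one in [7]. It writes four solution operators as contour integrals and imports sectorial resolvent estimates from [4, 13]. It then bounds the kernel errors pointwise in time, splits the state and adjoint errors into three terms each, and sums weakly singular kernels as in [6]. The logarithm comes from optimizing an exponent in this summation.

We prove the theorem with $\tau$ in place of $\tau|\ln\tau|$ (Theorem 4.3). The starting point is that the cell averages of the source, which the scheme uses, are the grid values of its moving average. The symbol of the scheme is periodic and does not decay. After multiplication by the symbol of the moving average, however, it is $O(|\xi|^{-1})$ and lies within $O(\tau)$ of the exact symbol on a whole vertical line. Plancherel's theorem then gives

$$\|S-S_\tau\|_{X\to X}\le C\tau$$

for the exact and discrete solution operators. The adjoint equation needs no separate error analysis, since taking adjoints preserves norms. No contour deformation, kernel estimate or spatial regularity is used.

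Several ingredients come from earlier work. Treating a convolution quadrature as an operator in continuous time and estimating it by Parseval's formula is an idea of Lubich [12]. Fourier methods give the regularity of the exact solution in [7, 10], and cell-averaged rough sources are analyzed in [10]. Lemma 2.1, which we prove directly, is an elementary variant of the resolvent estimates in [4, 13]. The final comparison of two variational inequalities is the classical one [5, 9]; see [15] for a fractional example.

One convention should be stated. In [7] the optimality systems are printed without complex conjugates or real parts. For nonreal $V$, the adjoint equations of the minimization problems contain $\overline V$, and the variational inequalities need a real part to be meaningful. We write them in this way. For real $V$ and real data, our systems are exactly those of [7].

Section 2 treats the continuous problem. Section 3 recalls the scheme and represents its solution. Section 4 proves the error estimate, and Section 5 concludes.

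## 2. The continuous optimal control problem.

We use only that $A$ is self-adjoint and nonnegative on $H$. Bounded functions act on $H$ by multiplication, complex powers are principal, and $\|\cdot\|$ denotes the operator norm on $H$ or on $X$. Set

$$\mathbb P=\{\xi\in\mathbb C:\operatorname{Re}\xi>4\|V\|_\infty\},\qquad \sigma=1+4\|V\|_\infty,\qquad M=e^{\sigma T}.$$

Right-hand sides in $X$ are extended by zero to $\mathbb R$, and $\hat v(\xi)=\int_{\mathbb R}e^{-\xi t}v(t)\,dt$.

We need two standard theorems on $H$-valued functions [1, Section 1.8]. By the Paley-Wiener theorem, a holomorphic function on $\operatorname{Re}\xi>\sigma$ with uniformly bounded $L^2$ norms on vertical lines is the transform of a unique $v$ that vanishes for $t<0$ and has $e^{-\sigma t}v\in L^2(\mathbb R;H)$. By Plancherel's theorem, if $e^{-\sigma t}v$ and $e^{\sigma t}y$ belong to $L^2(\mathbb R;H)$, then

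$$\int_{\mathbb R}(v,y)_H\,dt=\frac1{2\pi}\int_{\operatorname{Re}\xi=\sigma}\big(\hat v(\xi),\hat y(-\bar\xi)\big)_H\,|d\xi|.\tag{2.1}$$

Suppose that $g\in X$ and that $\hat w=m\hat g$ on one of the lines $\operatorname{Re}\xi=\pm\sigma$, with $m$ operator-valued. The weights $e^{\mp\sigma t}$ vary by the factor $M$ on $[0,T]$, so Plancherel's theorem also gives

$$\|w\|_X\le M\sup\|m(\xi)\|\,\|g\|_X,\qquad \|w'\|_X\le M\sup\|\xi\, m(\xi)\|\,\|g\|_X,\tag{2.2}$$

with the suprema taken over that line.

### 2.1. Solution representations.

The following lemma is the only estimate in which the noncommutativity of $A$ and $V$ has to be handled.

**LEMMA 2.1.** *Let $\operatorname{Re}\lambda>0$ and $r=|\lambda|/2$. Let $\varphi,\psi\in L^\infty(\Omega)$ satisfy $\|\varphi-\lambda\|_\infty\le r$ and $\|\psi-\lambda\|_\infty\le r$. Then $\varphi+\varphi^{1-\alpha}A:D(A)\to H$ has the inverse*

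$$K(\varphi)=(\varphi^\alpha+A)^{-1}\varphi^{\alpha-1},$$

*and*

$$\|K(\varphi)\|\le r^{-1},\qquad \|K(\varphi)-K(\psi)\|\le r^{-2}\|\varphi-\psi\|_\infty.$$

*Proof.* The disc $|\eta-\lambda|\le r$ avoids $(-\infty,0]$, and $|\eta|\ge r$ on it. Integrating the derivative of $\eta^\alpha$ along a radius gives

$$\|\varphi^\alpha-\lambda^\alpha\|_\infty\le\int_0^r\alpha(2r-s)^{\alpha-1}ds=(2r)^\alpha-r^\alpha.$$

Since $\operatorname{Re}\lambda^\alpha>0$ and $A\ge0$, we have $\|(\lambda^\alpha+A)^{-1}\|\le(2r)^{-\alpha}$. By a Neumann series, $\varphi^\alpha+A$ is therefore invertible and $\|(\varphi^\alpha+A)^{-1}\|\le r^{-\alpha}$. Together with $\|\varphi^{\alpha-1}\|_\infty\le r^{\alpha-1}$, this proves the first bound.

For the second, applying $\psi^\alpha+A$ to both sides verifies the identity

$$K(\varphi)-K(\psi)=(\psi^\alpha+A)^{-1}\big[(\psi^\alpha-\varphi^\alpha)K(\varphi)+\varphi^{\alpha-1}-\psi^{\alpha-1}\big].$$

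By the mean value inequality on the disc, the right side has norm at most

$$r^{-\alpha}\big[\alpha r^{\alpha-1}r^{-1}+(1-\alpha)r^{\alpha-2}\big]\|\varphi-\psi\|_\infty=r^{-2}\|\varphi-\psi\|_\infty.\qquad\square$$

Taking $\lambda=\xi$ shows that $k(\xi):=K(\xi+V)$ is defined on $\mathbb P$ and satisfies

$$\|k(\xi)\|\le 2/|\xi|.\tag{2.3}$$

It is holomorphic, being the inverse of a holomorphic family of operators $D(A)\to H$.

As in [7], the state and adjoint equations are solved by Laplace transformation. With $\beta=\xi+V$ and right-hand side $g\in X$, equation (1.2) becomes $(\beta+\beta^{1-\alpha}A)\hat u=\hat g$, that is,

$$\hat u(\xi)=k(\xi)\hat g(\xi).\tag{2.4}$$

By (2.3) and the Paley-Wiener theorem, this determines a unique $u$ vanishing for $t<0$. We denote its restriction to $(0,T)$ by $Sg$.

The adjoint equation with right-hand side $h\in X$ is

$$(-\partial_t+\overline V)z+A\,{}^BD_t^{1-\alpha,x}z=h,\qquad z(T)=0,\tag{2.5}$$

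where

$${}^BD_t^{1-\alpha,x}z(t)=\frac1{\Gamma(\alpha)}(-\partial_t+\overline V)\int_t^T(s-t)^{\alpha-1}e^{-(s-t)\overline V}z(s)\,ds.$$

It is solved in the same way backward in time, with $z=0$ for $t>T$. Its transform at the point $-\bar\xi$ is $(\bar\beta+A\bar\beta^{1-\alpha})\hat z(-\bar\xi)=\hat h(-\bar\xi)$. Thus

$$\hat z(-\bar\xi)=\bar\beta^{\alpha-1}(\bar\beta^\alpha+A)^{-1}\hat h(-\bar\xi)=k(\xi)^*\hat h(-\bar\xi).\tag{2.6}$$

Formulas (2.1), (2.4) and (2.6) give $(Sg,h)_X=(g,z)_X$. Hence $z=S^*h$ on $(0,T)$.

### 2.2. Regularity and optimality conditions.

Apply (2.2) to (2.4) and (2.6), using (2.3) and $|\xi|\ge\sigma\ge1$. This shows that $S$ and $S^*$ map $X$ into $H^1(0,T;H)$, with

$$\|S\|\le2M,\qquad \|(Sg)'\|_X\le2M\|g\|_X,\qquad \|(S^*h)'\|_X\le2M\|h\|_X.\tag{2.7}$$

After substituting $u=S(f+q)$, the cost in (1.1) is continuous and strongly convex on the nonempty closed convex set $U_{ad}$. It therefore has a unique minimizer, characterized by the first-order conditions

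$$u=S(f+q),\qquad z=S^*(u-u_d),\qquad \operatorname{Re}(\gamma q+z,v-q)_X\ge0\quad\forall\,v\in U_{ad}.\tag{2.8}$$

This is the system (2.1)-(2.3) of [7]. The inequality says that $q$ is the projection of $-\operatorname{Re}z/\gamma$ onto $U_{ad}$:

$$q=\max\{a,\min\{-\operatorname{Re}z/\gamma,\ b\}\}.\tag{2.9}$$

In particular, $u$, $z$ and $q$ are continuous from $[0,T]$ to $H$.

## 3. Discretization in time.

### 3.1. The semidiscrete scheme.

Let $N\ge1$, $\tau=T/N$ and $t_n=n\tau$. For a right-hand side $g\in X$, put $g^n=\tau^{-1}\int_{t_{n-1}}^{t_n}g\,dt$. We identify a vector $\mathbf v\in H^N$ with the step function whose value on $(t_{n-1},t_n)$ is its $n$th entry $v_n$. The discrete norm of [7] is then

$$|||\mathbf v|||=\Big(\tau\sum_{n=1}^N\|v_n\|_H^2\Big)^{1/2}=\|\mathbf v\|_X.$$

For $\mu\in\{1,1-\alpha\}$, expand $(1-\zeta)^\mu=\sum_{j\ge0}c_j^{(\mu)}\zeta^j$ and define

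$$\bar D_\tau^{\mu,x}Y^n=\tau^{-\mu}\sum_{j=1}^nc_{n-j}^{(\mu)}e^{-t_{n-j}V}Y^j,\qquad {}^B\bar D_\tau^{\mu,x}Z^{n-1}=\tau^{-\mu}\sum_{j=n}^Nc_{j-n}^{(\mu)}e^{-t_{j-n}\overline V}Z^{j-1}.$$

These two triangular operators on $H^N$ are adjoint to each other. The conditions $Y^0=0$ and $Z^N=0$ are built into them.

For $g\in X$, let $S_\tau g=(Y^n)_{n=1}^N\in D(A)^N$ be the solution of the BECQ scheme

$$\bar D_\tau^{1,x}Y^n+\bar D_\tau^{1-\alpha,x}AY^n=g^n,\qquad n=1,\dots,N.\tag{3.1}$$

Each step inverts $\tau^{-1}+\tau^{\alpha-1}A$, so $S_\tau$ is a well-defined bounded operator on $X$. The semidiscrete control problem of [7] is

$$\min_{\mathbf Q\in U_{ad}^\tau}\ \frac\tau2\sum_{n=1}^N\big(\|U^n-u_d^n\|_H^2+\gamma\|Q^{n-1}\|_H^2\big),\qquad \mathbf U=(U^n)_{n=1}^N=S_\tau(f+\mathbf Q),\tag{3.2}$$

where $U_{ad}^\tau$ consists of the step functions $\mathbf Q=(Q^{n-1})_{n=1}^N$ in $U_{ad}$.

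### 3.2. Optimality conditions and solution representation.

For $h\in X$, the discrete adjoint equation for $\mathbf Z=(Z^{n-1})_{n=1}^N$ is

$${}^B\bar D_\tau^{1,x}Z^{n-1}+A\,{}^B\bar D_\tau^{1-\alpha,x}Z^{n-1}=h^n,\qquad n=N,\dots,1.\tag{3.3}$$

Each step determines ${}^B\bar D_\tau^{1-\alpha,x}Z^{n-1}\in D(A)$, and hence $Z^{n-1}$, by inverting $\tau^{-\alpha}+A$. Pairing (3.1) with $\tau Z^{n-1}$ and summing over $n$ gives $(g,\mathbf Z)_X=(S_\tau g,h)_X$. Thus $\mathbf Z=S_\tau^*h$.

By strong convexity, (3.2) has a unique minimizer. It is characterized by

$$\mathbf U=S_\tau(f+\mathbf Q),\qquad \mathbf Z=S_\tau^*(\mathbf U-u_d),\qquad \operatorname{Re}(\gamma Q^{n-1}+Z^{n-1},v-Q^{n-1})_H\ge0\tag{3.4}$$

for $n=1,\dots,N$ and all $v\in H$ with $a\le v\le b$. This is the system (3.10)-(3.12) of [7].

The next lemma is the discrete counterpart of (2.3) and (2.4). Define

$$\delta(\eta)=\frac{1-e^{-\tau\eta}}\tau,\qquad k_\tau(\xi)=\frac{\delta(\xi)}\xi\,K\big(\delta(\xi+V)\big).$$

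**LEMMA 3.1.** *Assume (1.3). Then $k_\tau$ is defined on $\mathbb P$ and satisfies*

$$\|k_\tau(\xi)\|\le2/|\xi|.\tag{3.5}$$

*For each $g\in X$ there is a continuous function $w$, with $e^{-\sigma t}w\in L^2(\mathbb R;H)$, such that*

$$\hat w=k_\tau\hat g\quad\text{on }\operatorname{Re}\xi=\sigma,\qquad S_\tau g=(w(t_n))_{n=1}^N.\tag{3.6}$$

*Proof.* Let $\xi\in\mathbb P$ and $s=\operatorname{Re}\xi$. Since $\operatorname{Re}V\ge0$, we have $|1-e^{-\tau V}|\le\tau|V|$, and so

$$\|\delta(\xi+V)-\delta(\xi)\|_\infty\le e^{-\tau s}\|V\|_\infty\le\frac{se^{-\tau s}}4\le\frac{1-e^{-\tau s}}{4\tau}\le\frac{\operatorname{Re}\delta(\xi)}4.$$

Lemma 2.1 therefore applies with $\lambda=\delta(\xi)$. It gives $\|K(\delta(\xi+V))\|\le2/|\delta(\xi)|$, which proves (3.5).

Next, write (3.1) as $\sum_{j=1}^nL_{n-j}Y^j=g^n$, where

$$L_j=e^{-t_jV}\big(\tau^{-1}c_j^{(1)}+\tau^{\alpha-1}c_j^{(1-\alpha)}A\big):D(A)\to H.$$

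The series $L(\zeta)=\sum_{j\ge0}L_j\zeta^j$ converges for $|\zeta|<1$, and

$$L(e^{-\tau\xi})=\delta(\xi+V)+\delta(\xi+V)^{1-\alpha}A.$$

We have just shown that this operator is invertible for $\xi\in\mathbb P$, and $L(0)=L_0$ is invertible too. Hence $L(\zeta)^{-1}$ is holomorphic on the disc $|\zeta|<e^{-4\tau\|V\|_\infty}$. Its Taylor coefficients $W_j:H\to D(A)$ satisfy $\sum_j\|W_j\|e^{-\sigma t_j}<\infty$. Comparing coefficients in $L(\zeta)L(\zeta)^{-1}=I$ shows that

$$Y^n=\sum_{j=0}^{n-1}W_jg^{n-j}.$$

Now set

$$G(t)=\frac1\tau\int_{t-\tau}^tg(s)\,ds,\qquad w(t)=\sum_{j\ge0}W_jG(t-t_j).$$

The moving average $G$ is continuous, vanishes for $t\le0$, and satisfies $G(t_n)=g^n$. So the sum is locally finite, $w$ is continuous, and $w(t_n)=Y^n$. After multiplication by $e^{-\sigma t}$, the sum converges absolutely in $L^2(\mathbb R;H)$. Since $\hat G=\xi^{-1}\delta(\xi)\hat g$, transforming term by term gives $\hat w=L(e^{-\tau\xi})^{-1}\hat G=k_\tau\hat g$. $\square$

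## 4. Stability and error estimates.

### 4.1. Stability.

Let $v\in H^1(0,T;H)$, and let $\mathbf v$ be either $(v(t_n))_{n=1}^N$ or $(v(t_{n-1}))_{n=1}^N$. For $t\in(t_{n-1},t_n)$, the Cauchy-Schwarz inequality gives $\|v(t)-\mathbf v(t)\|_H^2\le\tau\int_{t_{n-1}}^{t_n}\|v'\|_H^2\,ds$. Integrating in $t$ and summing over $n$, we get

$$\|v-\mathbf v\|_X\le\tau\|v'\|_X.\tag{4.1}$$

**LEMMA 4.1.** *Assume (1.3), and let $g$ and $w$ be as in Lemma 3.1. Then*

$$\|w-S_\tau g\|_X\le2M\tau\|g\|_X,\qquad \|S_\tau\|\le2M(1+T).$$

*Proof.* By (2.2) and (3.5), both $\|w\|_X$ and $\|w'\|_X$ are at most $2M\|g\|_X$. The first bound now follows from (3.6) and (4.1). The second follows from the triangle inequality and $\tau\le T$. $\square$

### 4.2. Error estimates.

**LEMMA 4.2.** *Under (1.3), we have $\|S^*-S_\tau^*\|=\|S-S_\tau\|\le18M\tau$.*

*Proof.* We claim that

$$\|k(\xi)-k_\tau(\xi)\|\le16\tau\qquad\text{for }\operatorname{Re}\xi=\sigma.\tag{4.2}$$

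If $\tau|\xi|\ge1/4$, then (2.3) and (3.5) bound the left side by $4/|\xi|\le16\tau$.

Suppose that $\tau|\xi|<1/4$, and put $\varphi=\xi+V$ and $\psi=\delta(\xi+V)$. Taylor's formula gives $|\delta(\eta)-\eta|\le\tau|\eta|^2/2$ for $\operatorname{Re}\eta\ge0$. Since $\|\varphi-\xi\|_\infty\le|\xi|/4$, it follows that

$$\|\psi-\varphi\|_\infty\le\frac\tau2\Big(\frac54|\xi|\Big)^2\le\tau|\xi|^2\le\frac{|\xi|}4.$$

Both $\varphi$ and $\psi$ thus lie within $|\xi|/2$ of $\xi$. Lemma 2.1 with $\lambda=\xi$ gives

$$\|k(\xi)-k_\tau(\xi)\|\le\|K(\varphi)-K(\psi)\|+\Big|1-\frac{\delta(\xi)}\xi\Big|\,\|K(\psi)\|\le\frac4{|\xi|^2}\,\tau|\xi|^2+\frac{\tau|\xi|}2\cdot\frac2{|\xi|}=5\tau.$$

This proves (4.2).

For $g\in X$ and $w$ as in Lemma 3.1, the bounds (2.2) and (4.2) give $\|Sg-w\|_X\le16M\tau\|g\|_X$. Adding the first estimate of Lemma 4.1 completes the proof. $\square$

We can now prove the main result.

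**THEOREM 4.3.** *Let $f,u_d\in L^2(0,T;L^2(\Omega))$, and let $V=\rho U\in L^\infty(\Omega)$ satisfy $\operatorname{Re}V\ge0$. Let $(u,z,q)$ and $(\mathbf U,\mathbf Z,\mathbf Q)$ solve the optimality systems (2.8) and (3.4), and put*

$$\mathbf u=(u(t_n))_{n=1}^N,\qquad \mathbf z=(z(t_{n-1}))_{n=1}^N,\qquad \mathbf q=(q(t_{n-1}))_{n=1}^N.$$

*Then, for every $\alpha\in(0,1)$ and every $N\ge1$,*

$$|||\mathbf u-\mathbf U|||+|||\mathbf z-\mathbf Z|||+|||\mathbf q-\mathbf Q|||\le C(1+\gamma^{-1})R\,\tau,$$

*where $R=\|f\|_X+\|u_d\|_X+(T|\Omega|)^{1/2}\max\{|a|,|b|\}$, and $C$ depends only on $T$ and $\|V\|_\infty$.*

*Proof.* The constraint on $q$ and (2.7) give $\|f+q\|_X\le R$ and $\|u-u_d\|_X\le CR$. Put $e=q-\mathbf Q$. Subtracting the equations in (3.4) from those in (2.8), we obtain

$$u-\mathbf U=S_\tau e+r_1,\qquad z-\mathbf Z=S_\tau^*S_\tau e+r_2,\tag{4.3}$$

where

$$r_1=(S-S_\tau)(f+q),\qquad r_2=(S^*-S_\tau^*)(u-u_d)+S_\tau^*r_1.$$

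Lemmas 4.1 and 4.2 show that $\|r_1\|_X+\|r_2\|_X\le CR\tau$.

Take $v=\mathbf Q$ in (2.8). In (3.4) take $v=q(t)$, integrate over $(t_{n-1},t_n)$ and sum over $n$. Adding the two inequalities gives $\operatorname{Re}(\gamma e+z-\mathbf Z,e)_X\le0$. By (4.3), this implies

$$\gamma\|e\|_X^2+\|S_\tau e\|_X^2\le\|r_2\|_X\|e\|_X.$$

Hence $\|e\|_X\le C\gamma^{-1}R\tau$. Using (4.3) again, with the bound on $\|S_\tau\|$, we find

$$\|u-\mathbf U\|_X+\|z-\mathbf Z\|_X+\|q-\mathbf Q\|_X\le C(1+\gamma^{-1})R\tau.$$

It remains to pass to grid values. By (4.1) and (2.7), $\|u-\mathbf u\|_X+\|z-\mathbf z\|_X\le CR\tau$. The truncation in (2.9) is $1$-Lipschitz, so $\|q-\mathbf q\|_X\le\gamma^{-1}\|z-\mathbf z\|_X$. The triangle inequality finishes the proof. $\square$

Since $\tau\le\tau|\ln\tau|$ for $\tau\le\exp(-1)$, Theorem 4.3 contains the estimate of [7, Theorem 4.7].

## 5. Conclusion.

For $L^2$ data and a bounded potential with nonnegative real part, the BECQ approximation of (1.1)-(1.2) has error $O(\tau)$ in the discrete $L^2(0,T;L^2(\Omega))$ norm, uniformly in $\alpha\in(0,1)$. The proof rests on one perturbation lemma and on the representation (3.6), which makes Plancherel's theorem applicable to the error. The scheme is the one tested in [7, Section 5], where first-order convergence is observed, and we add no new computations. Spatial discretization is not addressed here.
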